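# LoRA with polylogarithmic rank competes with every update of small nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard linearized model of fine-tuning, low-rank adaptation (LoRA) is known to reach a global minimum of a perturbed objective once its rank exceeds roughly $\sqrt n$, where $n$ is the sample size. No bound on the number of steps accompanies this guarantee. We show that unregularized LoRA, trained by gradient descent with inverse-polynomially small noise, reaches cross-entropy $(1+\alpha)\min_{\|W\|_*\le\lambda}\widehat L(W)+\epsilon$ on any data with bounded features. The rank needed is $\widetilde O((1+\lambda)^5/\alpha^5)$, which is independent of $n$ and polylogarithmic in the dimension and in $1/\epsilon$. For fixed $\lambda$ and $\alpha$, the number of steps is $\widetilde O(1/\epsilon)$. The learned update has small nuclear norm, so the sample complexity is also polylogarithmic in the dimension. At rank nearly linear in $n$, the noise can be removed. These results hold even though the objective can have bad local minima at the same rank.

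## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a pretrained network by adding a product $W=BA$ of rank $r$ to its weights and training the two factors. Prompt-based fine-tuning is often well described by the linearization of the network at its pretrained weights (Malladi et al., 2023). In that model the loss is convex in $W$, and the remaining difficulty comes from the factorization. Jang et al. (2024) prove that with $n$ examples and $K$ outputs, a generic perturbation of the loss has no spurious local minima when $r(r+1)/2>Kn$.

Ranks used in practice are often much smaller than this threshold. The theorem also says nothing about training time, and its companion test error bound needs weight decay. It has remained open whether gradient descent, on general data and with a rank far below $\sqrt n$, quickly finds an update that is competitive with updates of unrestricted rank.

**Our contributions.** We answer this question affirmatively, with the competing updates measured in the nuclear norm. We make no restricted isometry, commutativity, or distributional assumption. The results are arranged as follows.

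- **Section 2** treats the training loss. Gradient descent with a tiny Gaussian perturbation nearly matches every update of bounded nuclear norm (Theorem 2.2). If the data have nuclear-norm margin $\gamma$, rank $\widetilde O(\gamma^{-5})$ gives loss $\epsilon$ in $\widetilde O(\gamma^{-8}/\epsilon)$ steps (Corollary 2.3).
- **Section 3** bounds the test loss, using the fact that the nuclear norm stays small without any regularizer (Theorem 3.1).
- **Section 4** removes the perturbation. With the usual random initialization and small steps, plain gradient descent has the same loss and norm guarantees at rank nearly linear in $Kn$ (Theorem 4.1).
- **Section 5** shows that the objective can have bad local minima, that kernel-regime training needs exponentially more samples, and that the rank must depend polynomially on the inverse relative accuracy.
- **Section 6** lists the questions that remain.

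Our guarantee is approximate, whereas that of Jang et al. is exact for their perturbed objective. We have not optimized exponents or constants, and they are far from practical values.

### 1.1 Related work

The closest work is that of Jang et al. (2024), described above. Later landscape results use additional structure: restricted curvature conditions (Kim et al., 2025; Zhang et al., 2026), or finite-rank bottlenecks (Nguyen-Chi et al., 2026). Mu and Klabjan (2025) give a rate of convergence to stationary points, and Dayi and Chen (2024) analyze a rank-one teacher with Gaussian inputs. Malladi et al. (2023) obtain a logarithmic rank by treating $A$ as a fixed random projection. This reduces LoRA to a kernel method, which cannot satisfy our test error bound (Proposition 5.2).

Ha et al. (2020) show that at a second-order stationary point of a factorization, the full gradient is controlled by the $r$-th singular value of $W$. Combined with an explicit norm penalty, arguments of this kind give a rank polynomial in the inverse additive error. Without a penalty, generic saddle-escape bounds do not suffice: their guaranteed progress shrinks as the factors grow, and the factors can grow while the iterates wait near a saddle.

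Gunasekar et al. (2017) conjectured that factorized gradient descent from a vanishing initialization minimizes the nuclear norm. The exact statement is false (Razin and Cohen, 2020; Li et al., 2021). Positive results assume commuting measurements (Gunasekar et al., 2017; Amid and Warmuth, 2020) or restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021), or are asymptotic in width and time (Chizat and Bach, 2020). To our knowledge, Theorems 2.2 and 4.1 are the first finite-time nuclear-norm guarantees, with polylogarithmic dimension dependence, for unregularized factorized gradient descent on arbitrary bounded measurements.

We borrow three techniques. The two-trajectory coupling near a saddle is due to Jin et al. (2017). From Ji and Telgarsky (2020) we take the use of the self-bounding property of the logistic loss to obtain a model size polylogarithmic in $1/\epsilon$, together with a telescoping inequality based on convexity and homogeneity. Our potential extends to factorized models the observation of Ji and Telgarsky (2021) that, for linear predictors, the normalized gradient norm is a decreasing dual objective.

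### 1.2 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Updates are matrices $W\in\mathbb R^{d_1\times d_2}$, and $d:=d_1+d_2$.

Example $i$ has a label $y_i\in\{1,\dots,K\}$. For $k\ne y_i$, let $c_{ik}$ be the pretrained logit gap between classes $y_i$ and $k$, and let $X_{ik}$ be its gradient with respect to the adapted weights. We assume $|c_{ik}|\le\beta$ and $\|X_{ik}\|\le1$. The margins and the empirical cross-entropy are
$$z_{ik}(W):=c_{ik}+\langle X_{ik},W\rangle,\qquad \widehat L(W):=\frac1n\sum_{i=1}^n\ln\Big(1+\sum_{k\ne y_i}e^{-z_{ik}(W)}\Big).$$
Adapting several layers corresponds to block-diagonal $X_{ik}$. The notation $\widetilde O$ hides logarithmic factors and treats $\beta$ as a constant.

Given an objective $F$ and factors $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$, define
$$Z:=\begin{pmatrix}B\\A^\top\end{pmatrix},\quad W(Z):=BA,\quad f(Z):=F(BA),\quad M(Z):=-\begin{pmatrix}0&\nabla F(BA)\\ \nabla F(BA)^\top&0\end{pmatrix}.$$
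Then $\nabla f(Z)=-M(Z)Z$ and $\|W(Z)\|_*\le\|Z\|_F^2/2$. The largest eigenvalue of $M$ equals $\|M\|=\|\nabla F\|$. We study the iteration
$$Z_{t+1}:=Z_t-\eta\nabla f(Z_t)+\sigma\Xi_t,\tag{1}$$
where the $\Xi_t$ have independent standard Gaussian entries. A subscript $t$ denotes evaluation at $Z_t$. We also write
$$H:=M/f,\qquad v:=HZ=-\nabla\ln f,\qquad h_t:=\eta f_t,$$
so that $Z_{t+1}=Z_t+h_tv_t+\sigma\Xi_t$.

## 2 Empirical risk minimization

We first isolate the properties of the loss that the analysis needs.

**Assumption 2.1.** The function $F$ is convex and twice continuously differentiable, and $F\ge\epsilon>0$. For all $W$ and $D$,
$$\|\nabla F(W)\|\le F(W),\qquad \langle D,\nabla^2F(W)D\rangle\le F(W)\|D\|_*^2 .$$

This holds for $F=\widehat L+\epsilon$. Indeed, let $p_{ik}$ be the softmax probabilities. The gradient of the $i$-th loss has spectral norm at most $1-p_{iy_i}$. Its Hessian form is a variance, bounded by $\sum_{k\neq y_i}p_{ik}\langle X_{ik},D\rangle^2\le(1-p_{iy_i})\|D\|_*^2$. Finally $1-p_{iy_i}\le-\ln p_{iy_i}$, which is the loss itself. The assumption also holds, with $\epsilon=1$, for the squared loss $1+\frac1{2n}\sum_i(\langle X_i,W\rangle-y_i)^2$ when $\|X_i\|\le 1$.

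**Theorem 2.2.** There is an absolute constant $C$ with the following property. Suppose Assumption 2.1 holds, $\|Z_0\|_F\le2$, and $F(W_0)\le F_0$. Given $\mu,\delta\in(0,1)$, let
$$\Lambda:=C\ln\frac{drF_0}{\epsilon\mu\delta},\qquad\kappa:=\frac{\mu}{300\Lambda},\qquad T:=\frac{\Lambda}{\kappa^4},\qquad R:=16\Lambda T .\tag{2}$$
Suppose $r\ge R/\kappa$, and run (1) with $\eta=1/(20RF_0)$ and $\sigma=e^{-\Lambda}$. Stop at the first time $t_*$ such that $\eta\sum_{t<t_*}F(W_t)\ge T$. Then $t_*\le N:=\lceil20RTF_0/\epsilon\rceil$, and with probability at least $1-\delta$,
$$\|W_{t_*}\|_*\le R,\qquad\text{and}\qquad\big(1-2\mu(1+\|W\|_*)\big)F(W_{t_*})\le F(W)\quad\text{for every }W.\tag{3}$$

The rank condition holds for all $r\ge C'\mu^{-5}\ln^7(dF_0/(\epsilon\mu\delta))$, where $C'$ is absolute. The competitor $W$ may have any rank. Taking $F=\widehat L+\epsilon$ and $\mu=\alpha/(4+4\lambda)$ with $\alpha\in(0,1]$ gives
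$$\widehat L(W_{t_*})\le(1+\alpha)\min_{\|W\|_*\le\lambda}\widehat L(W)+\epsilon.\tag{4}$$

**Corollary 2.3.** Suppose some $U$ with $\|U\|_*\le1$ satisfies $\langle X_{ik},U\rangle\ge\gamma>0$ for all $i$ and $k\neq y_i$. Then rank $\widetilde O(\gamma^{-5})$ and $\widetilde O(\gamma^{-8}/\epsilon)$ steps suffice for $\widehat L(W_{t_*})\le3\epsilon$, with probability at least $1-\delta$.

This follows from (4) with $\alpha=1$ and $\lambda=(\beta+\ln(K/\epsilon))/\gamma$, because $\widehat L(\lambda U)\le\epsilon$. Choosing $\epsilon=1/(5n)$ classifies every training example correctly, at a rank polylogarithmic in $n$.

The remainder of this section states the lemmas behind Theorem 2.2. Their proofs are in Appendix A.

### 2.1 Properties of the factorization

The difference between two gradients splits exactly into a term driven by $M$ and a contracting term.

**Lemma 2.4.** Given $Z$ and $Z'$, let $\Delta:=Z'-Z$, $Y:=(Z+Z')/2$, $\phi:=\max\{f(Z),f(Z')\}$, $M:=M(Z)$ and $M':=M(Z')$. There is a self-adjoint operator $\Gamma$ on $\mathbb R^{d\times r}$ such that
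$$M'Z'-MZ=\tfrac12(M+M')\Delta-\Gamma\Delta,$$
and

1. $0\preceq\Gamma\preceq\phi\|Y\|_F^2\,I$;
2. $\langle uw^\top,\Gamma(uw^\top)\rangle\le\phi\|Yw\|^2$ for all unit vectors $u,w$;
3. $\|M'-M\|^2\le\phi\langle\Delta,\Gamma\Delta\rangle$.

Define a potential and a distance by
$$\Psi(Z):=\ln(1+\|v(Z)\|_F^2)+10\ln f(Z),$$
$$\operatorname{dist}(Z,Z'):=\|Z-Z'\|_F+\|H(Z)-H(Z')\|+|\ln f(Z)-\ln f(Z')|.$$

**Lemma 2.5.** Let $\|Z\|_F\le\sqrt R/2$ and $0<h\le1/(10R)$. Put $Z^+:=Z+hv(Z)$ and $\psi:=\Psi(Z)-\Psi(Z^+)$. Then
$$f(Z^+)\le f(Z),\qquad \psi\ge h\|v(Z)\|_F^2,\qquad \operatorname{dist}(Z,Z^+)\le2\sqrt{h\psi}+4\psi .$$

The last bound contains no factor of $R$. Changing the normalized full gradient $H$ therefore costs a fixed amount of potential, however large the factors have become. This is what makes a regularizer unnecessary.

### 2.2 Convergence analysis

Let $Z_t^+:=Z_t+h_tv_t$ and $\psi_t:=\Psi(Z_t)-\Psi(Z_t^+)$. Lemmas 2.6 and 2.8 below are deterministic and do not use the rank condition. They assume only that
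$$\eta\le\frac1{20RF_0},\qquad\sigma\sum_{t<t_*}\|\Xi_t\|_F\le R^{-3}.\tag{5}$$

**Lemma 2.6.** Under (5), for all $j\le t\le t_*$,
$$\|Z_t\|_F\le\frac{\sqrt R}2,\qquad h_t\le\frac1{10R},\qquad\sum_{i<t}\psi_i\le\Lambda,\qquad f_t\le e^{1/R^2}f_j .$$

Call a time $a$ a *stall* if $\|Z_a\|_F\le\sqrt R/2$, $h_a\le1/(10R)$, $\|H_a\|\ge\mu$, and
$$\operatorname{dist}(Z_a,Z_t)\le\kappa\quad\text{for all }a\le t\le a+k_a,\qquad\text{where }k_a:=\Big\lceil\frac{3\Lambda}{\eta\|M_a\|}\Big\rceil .$$
For this definition the iteration is continued past $t_*$. In a stall, the full gradient is large but the iterates barely move.

**Lemma 2.7.** If $r\ge R/\kappa$ and $\sigma=e^{-\Lambda}$, then any fixed time is a stall with probability at most $e^{-\Lambda}$.

**Lemma 2.8.** If (5) holds and there is no stall $a$ with $a+k_a\le t_*$, then (3) holds.

The argument has three steps.

1. Some column of $Z_a$ has squared norm at most $R/r$. By Lemma 2.4, the contracting term hardly acts on perturbations of this column. They grow along the top eigenvector of $M_a$, which rules out stalls.
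2. Hence whenever $\|H_t\|\ge\mu$, the iterates soon move by $\kappa$, which costs $\kappa^3$ in potential. The potential has range at most $\Lambda$, so $\|H_t\|$ is at most $2\mu$ on average.
3. Convexity and homogeneity convert this average bound into (3).

## 3 Generalization

Now suppose the examples are independent draws from a distribution obeying the bounds of Section 1.2. Let $L$ be the expected cross-entropy.

**Theorem 3.1.** Let $\lambda\ge0$ and $\alpha,\epsilon\in(0,1]$. Apply Theorem 2.2 with $F=\widehat L+\epsilon$, $F_0=\beta+3+\ln K$ and $\mu=\alpha/(4+4\lambda)$. With probability at least $1-2\delta$,
$$L(W_{t_*})\le(1+\alpha)\min_{\|W\|_*\le\lambda}L(W)+\epsilon+3\zeta,$$
where
$$\zeta:=4R\sqrt{\frac{K\ln d}n}+(\beta+R+\ln K)\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The misclassification probability is at most $L/\ln2$. So if the margin condition of Corollary 2.3 holds almost surely, then $\widetilde O(K\gamma^{-8}\epsilon^{-2})$ examples and rank $\widetilde O(\gamma^{-5})$ give test error $O(\epsilon)$. Only the spectral norms of the features enter. Their Frobenius norms may be of order $\sqrt d$. The proof is in Appendix B.

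## 4 Gradient descent without noise

Consider the usual LoRA initialization: $B_0=0$, and $A_0$ has independent $\mathcal N(0,1/(rd_2))$ entries. Here the customary output scale $1/r$ has been absorbed into the factors.

**Theorem 4.1.** Use this initialization, the parameters (2) with $F_0\ge F(0)$, and $\sigma=0$. Suppose that either

- (a) $F$ satisfies Assumption 2.1 and $r\ge32(d_2+\ln(2/\delta))$, or
- (b) $F=\widehat L+\epsilon$ and $r\ge nKR^4$.

Then there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$, the guarantee (3) holds with probability at least $1-\delta$.

Case (a) is a statement about the implicit bias of overparameterized matrix factorization. In case (b), the proof of Theorem 3.1 applies unchanged. Thus for fixed $K,\lambda,\alpha$ and $\epsilon$, plain LoRA learns with both rank and sample size polylogarithmic in $d$.

The proof, in Appendix C, excludes stalls differently. Gradient flow multiplies $Z_0$ by a matrix $\Phi$ with $\|\Phi^{-1}\|=\|\Phi\|$, so a stall forces $\|\Phi\|$ to be large at some time. A counting argument shows that $\Phi Z_0$ would then be large as well, contradicting the norm bound.

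## 5 On landscapes and kernels

This section explains why the two existing approaches cannot give the results above. The proofs are in Appendix D.

### 5.1 Bad local minima

**Proposition 5.1.** For every $r$, there are $4r$ binary examples with $d_1=d_2=r+1$ and margin $\gamma=1/2$ such that $(B,A)\mapsto\widehat L(BA)$ has a local minimum of value $\ln2$.

For large $r$, Corollary 2.3 applies to this instance. The trajectory avoids these minima because it succeeds before its norm grows enough to reach them. A related example for semidefinite programs appears in Bhojanapalli et al. (2018).

### 5.2 Lower bounds

**Proposition 5.2.** For $d_1=d_2$, there is a binary distribution with margin $\gamma=1$ on which the following holds for $n\le d_1/10$. Train either $W$ directly from zero, or only $B$ with $A=A_0$ frozen, by gradient descent on $\widehat L$. With probability at least $1/2$, every iterate has test error at least $3/32$, counting ties as errors.

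Finally, the dependence of the rank on $\mu$ cannot be logarithmic.

**Proposition 5.3.** For every $r$, there is an $F$ satisfying Assumption 2.1 such that no matrix of rank at most $r$ satisfies (3) unless $\mu\ge1/(32r+4)$.

## 6 Open problems

We do not know whether plain gradient descent succeeds at a rank polylogarithmic in $n$, since Theorem 2.2 uses noise and Theorem 4.1 uses a larger rank. The correct exponent of $1/\mu$ in the rank lies between $1$ and $5$. It would also be valuable to handle small minibatches, and networks that leave the linearized regime, where the operator $\Gamma$ need not be positive semidefinite.

## A Omitted proofs from Section 2

Since $d\ge2$, we have $\Lambda\ge C\ln2$. Also $NR^3=O(\Lambda^{29}\mu^{-20}F_0/\epsilon)$. A large enough $C$ therefore ensures
$$\Lambda\ge100+10\ln(F_0/\epsilon),\qquad e^\Lambda\ge2NR^3\sqrt{dr}/\delta.\tag{6}$$

**Proof of Lemma 2.4.** Split $d\times r$ matrices into row blocks of sizes $d_1$ and $d_2$. The derivative of $Z\mapsto W(Z)$ at $Y$, and its adjoint, are
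$$\mathcal DV=V_1Y_2^\top+Y_1V_2^\top,\qquad\mathcal D^*G=\begin{pmatrix}GY_2\\G^\top Y_1\end{pmatrix}.$$
Since $W$ is quadratic, $W(Z')-W(Z)=\mathcal D\Delta$.

Let $\mathcal A$ be the average of $\nabla^2F$ over the segment from $W(Z)$ to $W(Z')$. By convexity $F\le\phi$ on this segment, so $0\le\langle D,\mathcal AD\rangle\le\phi\|D\|_*^2$. The two values of $\nabla F$ differ by $\mathcal A\mathcal D\Delta$. With $\Gamma:=\mathcal D^*\mathcal A\mathcal D$, this gives $(M'-M)Y=-\Gamma\Delta$. The identity follows from
$$M'Z'-MZ=\tfrac12(M+M')\Delta+(M'-M)Y.$$

For item 1, note that $\|\mathcal DV\|_*\le\|V_1\|_F\|Y_2\|_F+\|Y_1\|_F\|V_2\|_F\le\|V\|_F\|Y\|_F$. For item 2, the matrix $\mathcal D(uw^\top)=u_1(Y_2w)^\top+(Y_1w)u_2^\top$ has nuclear norm at most $\|Yw\|$. For item 3, Cauchy–Schwarz for the form $\mathcal A$ gives
$$\|M'-M\|=\sup_{\|D\|_*\le1}\langle D,\mathcal A\mathcal D\Delta\rangle\le\sqrt{\phi\langle\Delta,\Gamma\Delta\rangle}.\qquad\square$$

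We also need some Lipschitz constants on the ball $\mathcal B:=\{\|Z\|_F^2\le R\}$, with respect to $\|\cdot\|_F$. Since $\|H\|\le1$, the function $\ln f$ is $\sqrt R$-Lipschitz. By items 1 and 3, the derivative of $M$ in a unit direction has spectral norm at most $f\sqrt R$. Thus $H$ is $2\sqrt R$-Lipschitz and $v$ is $3R$-Lipschitz. It follows that on $\mathcal B$,
$$|\Psi(Z)-\Psi(Z')|\le13R\|Z-Z'\|_F,\qquad\operatorname{dist}(Z,Z')\le4\sqrt R\|Z-Z'\|_F.\tag{7}$$

**Proof of Lemma 2.5.** A superscript $+$ denotes evaluation at $Z^+$, which lies in $\mathcal B$. Let $g:=\|v\|_F^2$. Since $\ln f$ is $3R$-smooth on $\mathcal B$,
$$\tfrac12hg\le\ln(f/f^+)\le\tfrac32hg.\tag{8}$$
In particular $f^+\le f$. Apply Lemma 2.4 with $\Delta=hv$ and $\phi=f$, and let $q:=\langle v,\Gamma v\rangle/f$. Dividing its identity by $f$ gives
$$\frac{f^+}fv^+=\Big(I-\frac hf\Gamma\Big)v+h\,\frac{M+M^+}{2f}\,v .$$
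Since $0\preceq h\Gamma/f\preceq I$, the first term has squared norm at most $g-hq$. The second has norm at most $h\sqrt g$. Therefore $(f^+/f)^2g^+\le g+3hg-hq$. Using $f^+\le f$ and the concavity of the logarithm,
$$\ln(1+g^+)\le2\ln(f/f^+)+\ln(1+g)+3hg-\frac{hq}{1+g}.$$
Together with (8), this yields
$$\psi\ge8\ln(f/f^+)-3hg+\frac{hq}{1+g}\ge h\mathcal E,\qquad\text{where }\mathcal E:=g+\frac q{1+g}.$$
This proves $\psi\ge hg$.

Item 3 of Lemma 2.4 gives $\|M^+-M\|\le hf\sqrt q$. Hence
$$\|H^+-H\|\le h\sqrt q+(1-f^+/f)\le h\sqrt q+\tfrac32hg.$$
Moreover $\sqrt q\le\sqrt{\mathcal E(1+\mathcal E)}\le\sqrt{\mathcal E}+\mathcal E$. Adding $\|Z^+-Z\|_F=h\sqrt g$ and (8), we obtain
$$\operatorname{dist}(Z,Z^+)\le2h\sqrt{\mathcal E}+4h\mathcal E\le2\sqrt{h\psi}+4\psi.\qquad\square$$

**Proof of Lemma 2.6.** The claims hold at time $0$. Suppose they hold up to time $t<t_*$. Then Lemma 2.5 applies at every step $j\le t$, and $Z_j^+,Z_{j+1}\in\mathcal B$.

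Gradient steps do not increase $\ln f$, and the noise increases it by at most $\sqrt R\cdot R^{-3}$ in total. This proves the fourth claim at time $t+1$. It also gives $f_{t+1}\le2F_0$, and hence the second claim.

Next, $\|v_0\|_F\le2$ and $\Psi\ge10\ln\epsilon$. By (6) and (7),
$$\sum_{j\le t}\psi_j\le\ln5+10\ln(F_0/\epsilon)+13R^{-2}\le\Lambda .$$
Finally $\sum_{j\le t}h_j\le T+1$, so Cauchy–Schwarz gives
$$\|Z_{t+1}\|_F\le2+R^{-3}+\sum_{j\le t}\sqrt{h_j\psi_j}\le3+\sqrt{(T+1)\Lambda}\le2\sqrt{T\Lambda}=\sqrt R/2.\qquad\square$$

We record two facts for later use. If $\operatorname{dist}(Z_a,Z)\le\kappa$, then
$$f(Z)\le2f_a,\qquad\|M(Z)-M_a\|\le|f(Z)-f_a|+\kappa f_a\le3\kappa f_a.\tag{9}$$
If $\|H_a\|\ge\mu$ and $h_a\le1$, then $\theta:=\eta\|M_a\|$ satisfies $\theta\le h_a\le1$, and
$$h_ak_a\le\frac{4\Lambda}\mu=\frac1{75\kappa},\qquad\theta k_a\le4\Lambda,\qquad(1+\theta)^{k_a}\ge2^{\theta k_a}\ge8^\Lambda.\tag{10}$$

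**Lemma A.1.** Let $x_0$ be a unit vector in a Euclidean space, and let $x_{j+1}=(I-P_j+E_j)x_j$ for $j<k$. Suppose that $0\preceq P_j\preceq I$, $\langle x_0,P_jx_0\rangle\le8\omega$, $\|E_j\|\le3\omega$ and $k\omega\le1/75$. Then $\|x_k\|\ge1/2$.

*Proof.* We show by induction that $\|x_j-x_0\|^2\le18j\omega\le1/4$. Since $P_j^2\preceq P_j$,
$$\|(I-P_j)x_j-x_0\|^2\le\|x_j-x_0\|^2-\langle x_j,P_jx_j\rangle+2\langle x_0,P_jx_j\rangle\le\|x_j-x_0\|^2+8\omega\le1 .$$
Also $\|E_jx_j\|\le4.5\omega$. Adding this vector increases the squared distance by at most $9\omega+(4.5\omega)^2\le10\omega$. $\square$

**Proof of Lemma 2.7.** Condition on $Z_a$, which we may assume satisfies the first three conditions of a stall. Let $u$ be a top unit eigenvector of $M_a$. Let $w$ be a coordinate vector with $\|Z_aw\|^2\le R/r\le\kappa$, and put $V:=uw^\top$. Condition further on all the noise except the standard Gaussian variable $\xi:=\langle\Xi_a,V\rangle$.

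Suppose two values $\xi,\xi'$ both produce a stall, with trajectories $Z_t$ and $Z'_t$. Their difference $\Delta_t$ starts at $\Delta_{a+1}=\sigma(\xi'-\xi)V$. For $a<t<a+k_a$, Lemma 2.4 gives $\Delta_{t+1}=(1+\theta)(I-P_t+E_t)\Delta_t$, where
$$P_t:=\frac{\theta I-\eta M_a+\eta\Gamma_t}{1+\theta},\qquad E_t:=\frac{\eta}{1+\theta}\Big(\frac{M_t+M_t'}2-M_a\Big).$$
Here matrices act by left multiplication.

Put $\omega:=h_a\kappa$. By (9), $\|E_t\|\le3\omega$. The midpoint of $Z_t$ and $Z'_t$ is within $\kappa$ of $Z_a$, and $(\theta I-\eta M_a)V=0$. Items 1 and 2 of Lemma 2.4 therefore give
$$0\preceq P_t\preceq(2h_a+2h_aR)I\preceq I,\qquad\langle V,P_tV\rangle\le2h_a(\sqrt\kappa+\kappa)^2\le8\omega .$$
By Lemma A.1 and (10),
$$2\kappa\ge\|\Delta_{a+k_a}\|_F\ge\tfrac12\sigma|\xi'-\xi|(1+\theta)^{k_a-1}\ge\tfrac14e^{-\Lambda}8^\Lambda|\xi'-\xi| .$$
Since $8>e^2$, the set of values of $\xi$ that produce a stall has diameter at most $e^{-\Lambda}$. Its Gaussian measure is thus at most $e^{-\Lambda}$. $\square$

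**Proof of Lemma 2.8.** Let $s:=\sum_{t<t_*}h_t\ge T$. We first show that
$$\eta\sum_{t<t_*}\|M_t\|\le2\mu s.\tag{11}$$

Partition $\{0,\dots,t_*-1\}$ from left to right as follows. At the current time $a$, if $\|H_a\|<\mu$, remove the single index $a$. These indices contribute at most $\mu s$ to (11). Otherwise remove the *block* $[a,b)$, where $b$ is the first time after $a$ with $\operatorname{dist}(Z_a,Z_b)>\kappa$, or $t_*$ if that comes first.

By Lemma 2.6 and the absence of stalls, $b-a\le k_a$. By (9), every $t$ in the block has $h_t\le2h_a$ and $\|M_t\|\le2\|M_a\|$. So (10) gives
$$\eta\sum_{a\le t<b}\|M_t\|\le8\Lambda,\qquad\sum_{a\le t<b}h_t\le\frac1{36\kappa}.$$

Let $S:=\sum_{a\le t<b}\psi_t$. For every block except possibly the last, Lemma 2.5, Cauchy–Schwarz and (7) imply
$$\kappa<\operatorname{dist}(Z_a,Z_b)\le2\sqrt{\frac S{36\kappa}}+4S+4R^{-5/2}.$$
If $S\le\kappa^3$, each of the three terms is at most $\kappa/3$, which is impossible. Thus $S>\kappa^3$, and by Lemma 2.6 there are at most $2\Lambda/\kappa^3$ blocks. Together they contribute at most $16\Lambda^2/\kappa^3\le\mu T$. This proves (11).

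Next, homogeneity gives $\langle Z_t,M_tZ_t\rangle=-2\langle\nabla F(W_t),W_t\rangle$, and therefore
$$4\eta\langle\nabla F(W_t),W_t\rangle=\|Z_t\|_F^2-\|Z_t^+\|_F^2+h_t^2\|v_t\|_F^2.$$
Sum over $t<t_*$. Using (5) and $h_t^2\|v_t\|_F^2\le h_t\psi_t$, the right side totals at most $4+2R^{-5/2}+\Lambda/(10R)\le8$. By convexity and (11), every $W$ satisfies
$$s-\eta t_*F(W)\le\eta\sum_{t<t_*}\langle\nabla F(W_t),W_t-W\rangle\le2+2\mu s\|W\|_* .$$
Since $2\le\mu s$, we get $(1-\mu-2\mu\|W\|_*)s\le\eta t_*F(W)$.

Lemma 2.6 also gives $s\ge(1-\mu)\eta t_*F(W_{t_*})$. The second part of (3) follows when its prefactor is positive, and is trivial otherwise. The first part follows from $\|W_{t_*}\|_*\le\|Z_{t_*}\|_F^2/2$. $\square$

**Proof of Theorem 2.2.** Since $F\ge\epsilon$, we have $t_*\le N$. By Markov's inequality, $\sum_{t<N}\|\Xi_t\|_F\le2N\sqrt{dr}/\delta$ with probability at least $1-\delta/2$. On this event, (6) implies (5). By Lemma 2.7, the probability of a stall before time $N$ is at most $Ne^{-\Lambda}\le\delta/2$. Lemma 2.8 completes the proof. $\square$

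## B Omitted proofs from Section 3

**Proof of Theorem 3.1.** We use two standard facts, in which all $\varepsilon$'s are independent uniform signs.

- (Maurer, 2016.) If each $\ell_i$ is $1$-Lipschitz in the Euclidean norm, then $\mathbb E\sup_W\sum_i\varepsilon_i\ell_i(z_i(W))\le\sqrt2\,\mathbb E\sup_W\sum_{i,k}\varepsilon_{ik}z_{ik}(W)$.
- (Tropp, 2015, Theorem 4.1.1.) For $m$ matrices of size $d_1\times d_2$ and spectral norm at most one, $\mathbb E\|\sum_j\varepsilon_jX_j\|\le\sqrt{2m\ln d}$.

The loss is $1$-Lipschitz in the margins. Its Rademacher complexity over $\{\|W\|_*\le R\}$ is therefore at most $2R\sqrt{K\ln d/n}$. On this set the loss lies in $[0,\beta+R+\ln K]$. Symmetrization and McDiarmid's inequality give $|L-\widehat L|\le\zeta$ on the whole set with probability at least $1-\delta$. The set contains $W_{t_*}$ by (3), and it contains every competitor because $\lambda\le R$. Now apply (4). $\square$

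## C Omitted proofs from Section 4

For $s\in[0,2T]$, consider the time-changed gradient flow
$$\dot Z=H(Z)Z,\qquad\dot\Phi=H(Z)\Phi,\qquad Z(0)=Z_0,\quad\Phi(0)=I_d .\tag{12}$$
Then $Z(s)=\Phi(s)Z_0$. Along the flow, $\frac{d}{ds}\ln f=-\|\dot Z\|_F^2$. So if $B_0=0$ and $\|Z_0\|_F\le2$, then $\|Z(s)\|_F\le2+\sqrt{2T\Lambda}\le\sqrt R/2$.

**Lemma C.1.** In case (b), there is a set $\mathcal S$ of at most $\exp(nKR^4/8)$ matrices, not depending on $Z_0$, with the following property. Whenever $B_0=0$ and $\|Z_0\|_F\le2$, every $\Phi(s)$ with $s\le2T$ is within spectral distance $1$ of $\mathcal S$.

*Proof.* Write $H(Z)=\sum_{j=1}^m\pi_j(Z)S_j$. Here $j$ ranges over the $m\le nK$ pairs $(i,k)$ with $k\ne y_i$, the matrix $S_j$ is the symmetric dilation of $X_{ik}$, and $\pi_j:=p_{ik}/(nf)$. We have $\|S_j\|\le1$ and $\|\pi\|_1\le1$.

We first show that $\pi$ is analytic in time. Perturb all the margins by complex numbers of modulus at most $1/10$. Each $e^{-z_{ik}}$ changes by a relative amount at most $1/9$, and so do $u_i:=\sum_{k\neq y_i}e^{-z_{ik}}$ and $1+u_i$. The loss $\ln(1+u_i)$ changes by at most $\frac18\cdot\frac{u_i}{1+u_i}\le\frac18\ln(1+u_i)$. Hence $\pi$ extends holomorphically to these margins, with $\|\pi\|_1\le\frac{10}8\cdot\frac87\le2$.

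This extension covers the complex Frobenius ball of radius $1/(10\sqrt R)$ around any $Z(s_0)$. On that ball, the vector field $H(Z)Z$ has norm at most $2\sqrt R$. By the existence theorem for holomorphic differential equations, $s\mapsto\pi(Z(s))$ extends holomorphically to $|s-s_0|<1/(20R)$, still with $\|\pi\|_1\le2$.

Cover $[0,2T]$ by $\lceil80RT\rceil$ intervals of length $\varrho:=1/(40R)$. On an interval starting at $s_0$, expand $\pi$ in powers of $(s-s_0)/\varrho$. By Cauchy's estimate, the $l$-th coefficient has $\ell_1$ norm at most $2^{1-l}$. Keep the first $Q:=\lceil R\rceil$ coefficients, and round their entries to multiples of $2^{-Q}/(mQ)$. This approximates $H(Z(\cdot))$ uniformly within $5\cdot2^{-Q}$ by one of at most
$$(5mQ2^Q)^{mQ\lceil80RT\rceil}$$
fixed matrix paths.

Let $\widetilde\Phi$ solve the linear equation in (12) with the approximating path in place of $H$. Grönwall's inequality gives $\|\Phi(s)-\widetilde\Phi(s)\|\le10T2^{-Q}e^{4T}\le1/2$. Moreover, $\Phi$ is $e^{2T}$-Lipschitz in $s$. So we may take $\mathcal S$ to be the set of values of all these $\widetilde\Phi$ on a time grid of mesh $e^{-2T}/2$.

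Since $\ln m\le\ln r\le\Lambda$, we have $\ln|\mathcal S|=O(mR^3T)=O(mR^4/\Lambda)$. This is at most $nKR^4/8$ when $C$ is large enough. $\square$

**Proof of Theorem 4.1.** A chi-squared tail bound gives $\|Z_0\|_F\le2$ with probability at least $1-e^{-r/2}\ge1-\delta/2$. Assume this event. Split $\Phi=(\Phi_{(1)},\Phi_{(2)})$ into column blocks of sizes $d_1$ and $d_2$, so that $Z(s)=\Phi_{(2)}(s)A_0^\top$. We claim that, outside a further event of probability at most $\delta/2$,
$$\|\Phi_{(2)}(s)\|\le2\sqrt{dR}\qquad\text{for all }s\le2T.\tag{13}$$

*Case (a).* An $r\times d_2$ standard Gaussian matrix has least singular value at least $\sqrt r-\sqrt{d_2}-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt r/4$ shows that the least singular value of $A_0$ is at least $1/(2\sqrt{d_2})$. This gives (13).

*Case (b).* For a fixed $G\in\mathcal S$, the variable $\|GZ_0\|_F^2$ is at least $\|G_{(2)}\|^2/(rd_2)$ times a $\chi^2_r$ variable. Also $\Pr(\chi_r^2\le r/4)\le e^{-r/4}$. Hence, with probability at least $1-e^{-r/8}\ge1-\delta/2$, every $G\in\mathcal S$ satisfies $\|G_{(2)}\|\le2\sqrt d\,\|GZ_0\|_F$. Choosing $G$ within distance $1$ of $\Phi(s)$ gives $\|\Phi_{(2)}(s)\|\le1+2\sqrt d(\sqrt R/2+2)$, and (13) follows.

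Now let $J:=\operatorname{diag}(I_{d_1},-I_{d_2})$. Since $JH=-HJ$, the flow preserves $\Phi^\top J\Phi=J$. This is the symmetry behind the balancedness law of Du et al. (2018). It implies $\Phi^{-1}=J\Phi^\top J$ and $\Phi J\Phi^\top=J$, and hence $\Phi\Phi^\top=J+2\Phi_{(2)}\Phi_{(2)}^\top$. By (13) and (6),
$$\|\Phi(s)^{-1}\|=\|\Phi(s)\|\le3\sqrt{dR}\le e^\Lambda/2 .$$

Return to gradient descent, and let $\Phi_t:=(I+\eta M_{t-1})\cdots(I+\eta M_0)$. The pair $(Z_t,\Phi_t)$ is an Euler scheme for (12). By Lemma 2.6, up to time $t_*$ its steps satisfy $h_t\le2\eta F_0$ and sum to at most $2T$. The vector field is Lipschitz on bounded sets. So for all small enough $\eta$, uniformly in $Z_0$, the error in $\Phi_t$ is at most $e^{-\Lambda}$. Consequently $\|\Phi_t\|\le e^\Lambda$ and $\|\Phi_t^{-1}\|\le e^\Lambda$ for all $t\le t_*$.

Suppose $a$ is a stall with $a+k_a\le t_*$. Apply Lemma A.1 in $\mathbb R^d$, with $x_0$ a top unit eigenvector of $M_a$, with $\omega=h_a\kappa$, and with
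$$P_j=\frac{\theta I-\eta M_a}{1+\theta},\qquad E_j=\frac{\eta(M_{a+j}-M_a)}{1+\theta}.$$
Its hypotheses follow from (9) and (10). We obtain $\|\Phi_{a+k_a}\Phi_a^{-1}\|\ge8^\Lambda/2>e^{2\Lambda}$, a contradiction. Hence there is no such stall, and Lemma 2.8 gives (3). $\square$

## D Omitted proofs from Section 5

**Proof of Proposition 5.1.** Index rows and columns by $0,\dots,r$, and let $E_{ij}$ be the matrix units. Take zero offsets and the features $(E_{00}\pm E_{0j})/2$ and $(E_{00}\pm E_{j0})/2$ for $1\le j\le r$. Then $U=E_{00}$ has margin $1/2$. The rank-$r$ matrix $W^\circ:=\operatorname{diag}(0,17rI_r)$ has loss $\ln2$.

Consider a matrix
$$W=\begin{pmatrix}w&x^\top\\y&G\end{pmatrix}$$
of rank at most $r$ near $W^\circ$. Then $\|G^{-1}\|\le1/(16r)$. The Schur complement of $G$ vanishes, so $w=x^\top G^{-1}y\le(\|x\|^2+\|y\|^2)/(32r)$. For $|z|\le1$ we have $\ln(1+e^{-z})\ge\ln2-z/2+z^2/16$. Averaging over the examples gives
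$$\widehat L(W)\ge\ln2-\frac w4+\frac{\|x\|^2+\|y\|^2}{128r}\ge\ln2 .$$
Hence every factorization of $W^\circ$ is a local minimum. $\square$

**Proof of Proposition 5.2.** We use a span argument in the style of Warmuth and Vishwanathan (2005). Let $x$ be uniform on $\{\pm1\}^{d_1}$, with label $x_1$, zero offset, and feature $X=x_1\operatorname{diag}(x)$. Then $U=E_{11}$ has margin $1$, and predictions depend only on $w:=\operatorname{diag}(W)$.

When $W$ is trained directly, $w$ stays in the span of the training inputs. When only $B$ is trained, $w$ stays in the span of their entrywise products with $\operatorname{diag}(A_0^\top A_0)$. In both cases the subspace has dimension at most $n$, and its law is invariant under permutations of the coordinates. Its orthogonal projector $\Pi$ therefore satisfies $\mathbb E\,\Pi_{11}\le n/d_1\le1/10$. With probability at least $1/2$ we have $\Pi_{11}\le1/5$, so every iterate has $w_1^2\le\|w\|^2/5$.

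On a fresh example the margin is $w_1+S$, where $S:=\sum_{j\ge2}w_jx_jx_1$. The variable $S$ is symmetric, with $\mathbb ES^2\ge4w_1^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives
$$\Pr(w_1+S\le0)\ge\tfrac12\Pr\big(S^2\ge\tfrac14\mathbb ES^2\big)\ge\tfrac3{32}.\qquad\square$$

**Proof of Proposition 5.3.** Let $\overline W:=I_{2r}/(2r)$ and $F(W):=1+\frac12\|W-\overline W\|_F^2$. Assumption 2.1 holds with $\epsilon=1$, and $\|\overline W\|_*=1$. By the Eckart–Young theorem, every matrix of rank at most $r$ has $F\ge1+1/(8r)$. Taking $W=\overline W$ in (3) therefore requires $(1-4\mu)(1+1/(8r))\le1$, that is, $\mu\ge1/(32r+4)$. $\square$
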